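# Confidence Intervals for the Calibration Error of Many Classifiers, with No Assumptions on the Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected calibration error (ECE) of a classifier with continuous outputs cannot be estimated uniformly over label distributions, so existing confidence intervals assume a regular calibration curve. We show that this assumption can be dropped when many classifiers are evaluated together, or when the classifier is one run of a randomized training procedure. For any $L$ classifiers, a known input distribution and $n$ labeled points, we construct finite-sample intervals for the squared top-1-to-$k$ ECE. Their average coverage is valid for every label distribution. Their average length is $O(n^{-1/2}+L^{-1}+(\chi/n^2)^{1/3})$, where $\chi$ measures the pairwise dependence of the predictions and involves no labels. All three terms are necessary. For outputs of finite precision, unlabeled data can replace knowledge of the input distribution, and no distributional assumption remains. For an arbitrary randomized procedure, we identify a dimension that determines the number of labels needed, up to polynomial factors in the accuracy. Whenever uniformly consistent estimation is possible, the usual debiased binned estimator achieves it. As an application, when the logit gaps have a density, a random temperature makes the ECE estimable exactly when $k=1$ and there are at least three classes.

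## 1 Introduction

A probabilistic classifier is calibrated if its stated probabilities match the frequencies of the outcomes. Neural networks often are not [11], and the ECE is the standard measure of the discrepancy. To certify a model, or to compare two training methods, one needs a confidence interval for it.

Sun, Chaudhari, Barnett and Dobriban [24] constructed such an interval for the squared $\ell_2$ ECE of the $k$ largest predicted probabilities. Their guarantee is asymptotic and covers at most three free coordinates. It also assumes that the calibration curve is Hölder continuous, which is an assumption about the very object under audit.

For one fixed classifier, some assumption of this kind is unavoidable. The label probability can oscillate as a function of the prediction on a scale that the sample does not resolve. Hence no distribution-free upper confidence bound converges to the ECE [1, Theorem 12.5].

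In practice, however, one test set is used for many classifiers, and most classifiers depend on a random seed. We show that this changes the problem. A label distribution can hide a large error from one classifier, but it cannot do so from many. We make the following contributions.

- **Intervals with no assumption on the labels.** For any $L$ classifiers we give explicit finite-sample intervals of average length $O(n^{-1/2}+L^{-1}+(\chi/n^2)^{1/3})$ (Theorem 3.1). Coverage holds on average over the collection, even if the label distribution is chosen after seeing all the classifiers. For exchangeable training runs, it holds for any prespecified run. The numbers $k$ and $K$ enter only through $\chi$. The rate is minimax optimal jointly in $n$, $L$ and $\chi$ (Theorem 3.4). We also treat an unknown input distribution (Corollary 3.2) and the $\ell_1$ ECE (Proposition 3.3).

- **A characterization for every training procedure.** The number of labels needed to estimate the ECE of a random classifier is the square root of a label-free dimension, up to polynomial factors in the accuracy (Theorem 3.6).

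- **Guarantees for the binned estimator.** The estimator of [24] needs neither the input distribution nor other runs. It is uniformly consistent whenever any estimator is. This holds as soon as the predictions of two independent runs have a joint density (Theorem 3.8). Its Wald interval is asymptotically exact under a label-free condition (Theorem 3.9). For top-1 calibration with at least three classes, a random temperature already gives uniform consistency (Corollary 3.10).

### 1.1 Related Work

**Impossibility results.** Distribution-free obstructions to achieving, testing or bounding calibration appear in [12, 18, 1, 22]. They have motivated weaker metrics that can be estimated [3, 22]. We keep the ECE as the target.

**Regularity of the calibration curve.** Two-sided guarantees are known under Hölder continuity [18, 24] and under bounded variation [8, 6]. Without such conditions, variational estimators give lower bounds [2]. Floodgate [25] gives lower bounds for related functionals when the input distribution is known. The new part of our intervals is the upper endpoint.

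**Noisy predictions.** Adding fresh noise to every prediction smooths the calibration curve [7, 8]. Ciosek et al. [9] obtain a nearly parametric rate in this way for binary outcomes. Their target is the ECE of the noisy predictor. Our classifiers are deterministic functions of the input, and Theorem 3.1 does not modify them.

**Several classifiers.** Jiang et al. [15] estimate test error from the disagreement of independent runs, assuming a form of calibration. We know of no earlier use of several runs to bound the calibration error itself. Corollary 3.10 is in the spirit of Marstrand's theorem on typical projections [19].

**Techniques.** Our estimators are second-order U-statistics, as is usual for quadratic functionals [17, 21]. Removing projections one at a time is backfitting [5], and the resulting energy identity is familiar from multicalibration [13]. Inequality (6) is the geometric lemma behind Sen's noncommutative union bound [23]. The proof of Theorem 3.6 adapts the domination and Gaussian rounding arguments surrounding Grothendieck's inequality [20], together with the chi-square method [14].

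### 1.2 Notation

We write $[L]=\{1,\dots,L\}$, $x_+=\max(x,0)$, and $|\cdot|$ for the Euclidean norm. The standard basis of $\mathbb R^K$ is $e_1,\dots,e_K$, and $u=(1/K,\dots,1/K)$. Hilbert space norms and operator norms are $\|\cdot\|$, and the Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. The operator $h\otimes h$ maps $g$ to $\langle g,h\rangle h$. The letters $c,C$ denote positive universal constants.

## 2 Formulation

The input $X$ has law $\mu$ on a standard Borel space. The label is $Y\in\{e_1,\dots,e_K\}$, with $K\ge2$. The *label law* $\eta(x)=\mathbb E[Y\mid X=x]$ is an arbitrary measurable map into the simplex. We observe an i.i.d. test set $(X^{(i)},Y^{(i)})$, $i\in[n]$, with $n\ge2$, and cannot request further labels. Training data are regarded as fixed. Unless stated otherwise, $\mu$ is known.

### 2.1 Motivation

Consider a scalar outcome $Y\in\{0,1\}$ and predictions $Z_1,\dots,Z_L$. The part of the squared ECE of $Z_j$ that is hard to estimate is $\operatorname{Var}(\mathbb E[Y\mid Z_j])$. If the predictions were pairwise independent, Bessel's inequality would give
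$$\sum_{j=1}^L\operatorname{Var}(\mathbb E[Y\mid Z_j])\le\operatorname{Var}(Y).$$
The hard part would then be $O(1/L)$ on average, whatever the labels.

Real classifiers are strongly dependent. We will split the hard part into two terms. The first is shared with the other classifiers and has an unbiased estimator. The second still obeys an inequality of Bessel type.

### 2.2 Top-1-to-$k$ Calibration Error as a Projection

Fix $k\le K$. A classifier $f$ maps inputs to the simplex. Let $r_1(x),\dots,r_k(x)$ be its $k$ most probable classes, with ties broken by index. Put $Z=(f_{r_a}(X))_{a\le k}$ and $U=(Y_{r_a})_{a\le k}-Z$. As in [24], the target is
$$\theta(f)=\mathrm{ECE}_{1:k}^2=\mathbb E\,\big|\mathbb E[U\mid Z]\big|^2\in[0,2].$$

Let $\mathcal H=L^2(\mu;\mathbb R^K)$. Let $\mathcal H_f$ be the closed subspace of functions
$$h(x)=\sum_{a\le k}g_a(Z(x))\,e_{r_a(x)},$$
and call $g$ the *coefficient* of $h$. The orthogonal projection $\Pi_fh$ of any $h\in\mathcal H$ onto $\mathcal H_f$ has coefficient $g_a=\mathbb E[h_{r_a}(X)\mid Z]$. Therefore
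$$\theta(f)=\|\Pi_f(\eta-f)\|^2=\|\Pi_f\xi\|^2+2\langle\xi,d\rangle+\|d\|^2,\qquad \xi=\eta-u,\quad d=\Pi_f(u-f).\tag{1}$$
The function $d$ is known. Each of $|\xi|$, $|d|$ and $|Y-u|$ is at most one.

The *overlap* of two classifiers is $\chi(f,f')=\|\Pi_f\Pi_{f'}\|_{\rm HS}^2$. It does not involve the labels. To interpret it, suppose that $(Z,Z')$ has density $\rho$ with respect to the product $\nu\otimes\nu'$ of its marginals. Put $\rho_{ab}=\rho\cdot P(r_a=r'_b\mid Z,Z')$. For $h\in\mathcal H_f$ and $h'\in\mathcal H_{f'}$ with coefficients $g,g'$,
$$\langle h,h'\rangle=\sum_{a,b\le k}\iint g_a(z)\,g'_b(z')\,\rho_{ab}(z,z')\,d\nu(z)\,d\nu'(z').\tag{2}$$
Hence $\chi(f,f')=\sum_{a,b}\iint\rho_{ab}^2\le k\iint\rho^2$. The last integral is one plus Pearson's mean-square contingency [16].

Overlaps can be moderate even for very similar classifiers. If $K=2$ and the two log-odds are jointly Gaussian with correlation $\varrho$, Mehler's expansion gives $\chi(f,f')\le2/(1-\varrho^2)$.

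For a collection $f_1,\dots,f_L$ with $L\ge2$, write $\Pi_j=\Pi_{f_j}$, $\theta_j=\theta(f_j)$ and
$$\bar\theta=\frac1L\sum_j\theta_j,\qquad \chi=\frac1{L(L-1)}\sum_{j\ne l}\chi(f_j,f_l).$$

### 2.3 Estimating the Calibration Error

When $Z$ is continuous, $\Pi_f$ has infinite rank and no square-integrable kernel. We therefore subtract a positive operator from it. Let $A$ be a bounded operator such that $\Pi_f(I-A)$ is Hilbert–Schmidt, and put
$$G=\Pi_f-A^*\Pi_fA=(I-A)^*\Pi_f+A^*\Pi_f(I-A).\tag{3}$$
Then $G$ is self-adjoint and Hilbert–Schmidt, so it has a matrix-valued kernel $G(x,x')$. With $W^{(i)}=Y^{(i)}-u$, define
$$\hat\theta=\frac1{n(n-1)}\sum_{i\ne i'}W^{(i)\top}G(X^{(i)},X^{(i')})W^{(i')}+\frac2n\sum_iW^{(i)\top}d(X^{(i)})+\|d\|^2.\tag{4}$$
By (1), $\mathbb E\hat\theta=\theta(f)-\|\Pi_fA\xi\|^2$. We will build $A$ from the other classifiers.

### 2.4 Confidence Interval

**Algorithm 1.** *Input:* classifiers $f_1,\dots,f_L$ with $\chi<\infty$, the law $\mu$, the test set, an index $j$, and a level $\alpha\in(0,1)$.

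1. **Choose companions.** Let $M=\min\{L,\lceil(n^2/\chi)^{1/3}\rceil\}$, with $M=L$ if $\chi=0$. Draw $t$ uniformly from $\{0,\dots,M-1\}$. Draw $l_1,\dots,l_t$ uniformly without replacement from $[L]\setminus\{j\}$.
2. **Remove their projections.** Set $A=(I-\Pi_{l_t})\cdots(I-\Pi_{l_1})$ and $v_j=\sum_{p\le t}\chi(f_j,f_{l_p})$. If $t=0$, then $A=I$.
3. **Estimate.** Compute $\hat\theta_j$ from (4) with $f=f_j$. Lemma A.2 shows that it is well defined.
4. **Construct the interval.** With $\lambda=\sqrt{2/\alpha}$ and $w_j(\vartheta)=2\lambda\sqrt{\vartheta/n}+(\lambda^2+4\lambda\sqrt{v_j})/n$, return
$$\mathcal C_j=\Big\{\vartheta\ge0:\ -w_j(\vartheta)\le\vartheta-\hat\theta_j\le w_j(\vartheta)+\frac4{\alpha M}\Big\}.$$

The set $\mathcal C_j$ is an interval, possibly empty, because $\vartheta+w_j(\vartheta)$ is increasing and $\vartheta-w_j(\vartheta)$ is convex.

**Remark 2.1 (Full calibration).** Theorem 3.1 uses only that $r_1(x),\dots,r_k(x)$ are distinct. Taking $k=K$ and $r_a\equiv a$ gives the same result for the unsorted probability vector.

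## 3 Theoretical Analysis

All proofs are in Appendix A.

### 3.1 Finite-Sample Guarantees

**Theorem 3.1 (Inference for arbitrary labels).** *Suppose $\chi<\infty$, and let*
$$\varepsilon_n=\sqrt{\frac{\bar\theta}n}+\frac1n+\frac1L+\Big(\frac\chi{n^2}\Big)^{1/3}.$$
*For every label law,*
$$\frac1L\sum_j\mathbb E|\hat\theta_j-\theta_j|\le5\varepsilon_n,\qquad \frac1L\sum_jP(\theta_j\in\mathcal C_j)\ge1-\alpha,\qquad \frac1L\sum_j\mathbb E\,\mathrm{length}(\mathcal C_j)\le\frac{C\varepsilon_n}\alpha.$$
*Suppose instead that $(f_1,\dots,f_L)$ is random, exchangeable and independent of the test set, with $\chi<\infty$ almost surely. Then $P(\theta_1\in\mathcal C_1)\ge1-\alpha$, and $\mathbb E\,\mathrm{length}(\mathcal C_1)\le C\,\mathbb E[\varepsilon_n]/\alpha$.*

Thus $\sqrt n$ runs with average overlap $O(\sqrt n)$ give the parametric rate, for any $k$. The intervals become shorter near calibration, as in [24]. The average of the $\hat\theta_j$ estimates $\bar\theta$ with expected error at most $5\varepsilon_n$. So two training methods can be compared by their mean squared ECE over seeds.

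The next result removes knowledge of $\mu$. Suppose that we also have $N-n$ independent unlabeled inputs. Together with the test inputs they form a *pool* of size $N$. We turn the test set into $n$ draws with replacement from the pool as follows. If $p$ distinct test points have been used so far, then with probability $p/N$ we repeat one of them, chosen uniformly. Otherwise we take the next test point.

**Corollary 3.2 (No distributional assumptions).** *Suppose that the prediction $Z$ of each classifier takes at most $B$ values. Run Algorithm 1 on these draws, with $\mu$ replaced by the uniform law on the pool. Widen each interval on both sides by $(4/\sqrt N+B/N)/\alpha$. For every distribution of $(X,Y)$, the average coverage is at least $1-2\alpha$. The average expected length is at most*
$$\frac C\alpha\,\mathbb E\Big[\frac1{\sqrt n}+\frac1L+\Big(\frac{\hat\chi}{n^2}\Big)^{1/3}+\frac BN\Big].$$
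*Here $\hat\chi$ is the observed average overlap on the pool, and $\hat\chi\to\chi$ almost surely as $N\to\infty$.*

Beyond its effect on the overlap, high precision therefore costs only unlabeled data. We now return to known $\mu$. The same construction recovers the residual calibration curve $h_j=\Pi_j(\eta-f_j)$, whose $L^p(\mu)$ norm is the $\ell_p$ ECE.

**Proposition 3.3 (Calibration curves and the $\ell_1$ ECE).** *There are estimators $\hat h_j$ such that, for every label law,*
$$\frac1L\sum_j\mathbb E\|\hat h_j-h_j\|^2\le\frac1L+2\sqrt{\frac\chi n}.$$
*For $1\le p\le2$, the square root of this bound also bounds the average expected error of $\|\hat h_j\|_{L^p}$ as an estimator of the $\ell_p$ ECE.*

To state optimality, let
$$\mathcal R(n,L,\chi_0)=\sup\ \inf_{\hat\theta_1,\dots,\hat\theta_L}\ \sup_\eta\ \frac1L\sum_j\mathbb E|\hat\theta_j-\theta_j|.$$
The outer supremum is over input laws and collections with $\chi\le\chi_0$. The estimators may depend on both.

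**Theorem 3.4 (Minimax rate).** *For $k=1$, any $K,n,L\ge2$ and any $\chi_0\ge8$, up to universal constants,*
$$\mathcal R(n,L,\chi_0)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac1L+\Big(\frac{\chi_0}{n^2}\Big)^{1/3}\Big\}.$$

### 3.2 General Training Procedures

Now let $f$ be any random classifier that is jointly measurable in its seed and input, and independent of the test set. Its overlaps may be infinite. Let $n^*(\varepsilon)$ be the least $n$ for which some estimator satisfies
$$\sup_\eta\mathbb E|\hat\theta-\theta(f)|\le\varepsilon.$$
The estimator may use $\mu$, $f$ and the law of $f$, and the expectation includes $f$.

Put $\bar\Pi=\mathbb E\,\Pi_f$. Let $\mathcal H^0\subset\mathcal H$ consist of the functions whose coordinates sum to zero.

**Definition 3.5.** An operator $\Sigma=\sum_{i=1}^p h_i\otimes h_i$ with $h_i\in\mathcal H^0$ is *admissible* if $\sum_i|h_i(x)|^2\le1$ almost everywhere. The *hiding dimension* at scale $\varepsilon$ is
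$$\mathsf D(\varepsilon)=\sup\big\{1/\|\Sigma\|:\ \Sigma\text{ admissible},\ \operatorname{tr}(\bar\Pi\Sigma)\ge\varepsilon\big\},\qquad\sup\emptyset=0.$$

For example, suppose $\xi_1,\dots,\xi_p\in\mathcal H^0$ are orthogonal, are bounded by one, and each satisfy $\mathbb E\|\Pi_f\xi_i\|^2\ge\varepsilon$. Taking $h_i=\xi_i/\sqrt p$ shows that $\mathsf D(\varepsilon)\ge p$. So $\mathsf D$ is a relaxed count of the orthogonal label patterns that affect the ECE of a typical run.

**Theorem 3.6 (Label complexity).** *For every input law, every random classifier and every $\varepsilon\in(0,1)$,*
$$\sqrt{\varepsilon\,\mathsf D(33K^2\varepsilon)}\ \le\ n^*(\varepsilon)\ \le\ C\Big(\varepsilon^{-2}+\varepsilon^{-3/2}\sqrt{\mathsf D(\varepsilon/8)}\Big).$$

A deterministic classifier with nonatomic $Z$ has $\mathsf D(1/2)=\infty$ (Section A.7). The classical impossibility result is thus a special case, and it persists when $\mu$ is known. In particular, the averaging over classifiers in Theorem 3.1 cannot be removed.

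### 3.3 The Binned Estimator

Partition the set of possible values of $Z$ into $\ell_m$ bins of diameter at most $1/m$. Let $\mathcal I_1,\dots,\mathcal I_{\ell_m}$ index the test points in each bin. The estimator of [24] is
$$T_{m,n}=\frac1n\sum_{p:\,|\mathcal I_p|\ge2}\frac1{|\mathcal I_p|-1}\sum_{i\ne i'\in\mathcal I_p}U^{(i)\top}U^{(i')}.$$
It uses a single run and no information about $\mu$. Below, $f'$ is an independent copy of $f$.

**Condition 3.7 (Joint density of two runs).** For almost every $(f,f')$, the law of $(Z,Z')$ is absolutely continuous with respect to the product of its marginals.

**Theorem 3.8 (When the ECE can be estimated).** *The following are equivalent.*

*(a) $n^*(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(b) $\mathsf D(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(c) $\sup_\eta\mathbb E|T_{m,n}-\theta(f)|\to0$ whenever $m\to\infty$ and $\ell_m/n\to0$.*

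*All three hold under Condition 3.7.*

For a limit law, put $\zeta=\mathbb E[U\mid Z]$ and $\psi=|\zeta|^2+2\zeta^\top(U-\zeta)$. Let $\sigma_1^2$ be the variance of $\psi$ given $f$. Let $\hat\sigma_1^2$ be the empirical variance of $\psi$ after replacing $\zeta$ by the empirical bin means of $U$. These are the variance and the variance estimator of [24].

Let $\Delta_{f,m}$ project onto those elements of $\mathcal H_f$ whose coefficient has mean zero on every bin. Define the label-free quantity
$$\kappa_m^2=\mathbb E\|\Delta_{f,m}\Delta_{f',m}\|_{\rm HS}^2.$$

**Theorem 3.9 (Exact coverage without smoothness of the labels).** *Suppose that $\ell_m=o(n)$ and $m^{-2}+\kappa_m=o(n^{-1/2})$. Suppose also that the expected number of bins containing exactly one test point is $o(\sqrt n)$. For every label law with $P(\sigma_1>0)>0$, conditionally on $\sigma_1>0$,*
$$\sqrt n\,\big(T_{m,n}-\theta(f)\big)/\hat\sigma_1\xrightarrow{d}\mathcal N(0,1).$$

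For example, suppose that the functions $\rho_{ab}$ in (2) are Hölder of order $s\le2$ on $[0,1]^{2k}$, with norms that are square integrable over $(f,f')$. On a product of two bins, $\rho_{ab}$ is affine up to $O(m^{-s})$. An affine function contributes nothing to (2) when both coefficients have mean zero on every bin. Hence $\kappa_m=O(m^{-s})$. For $k=1$, $s>1$ and bins of equal width, any choice $n^{1/(2s)}\ll m\ll\sqrt n$ satisfies the hypotheses.

Finally, one random scalar can be enough.

**Corollary 3.10 (Temperature scaling).** *Let $F(x)\in\mathbb R^K$ be fixed logits, with ordered values $F_{(1)}\ge\dots\ge F_{(K)}$. Suppose that the gaps $(F_{(1)}-F_{(a)})_{a=2}^K$ have a joint Lebesgue density. Let $f=\mathrm{softmax}(\tau F)$, where $\tau>0$ has any nonatomic law. Then statements (a)–(c) of Theorem 3.8 hold if and only if $k=1$ and $K\ge3$.*

The spread of $\tau$ may be arbitrarily small, and the predicted classes do not change.

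## 4 Discussion

Diversity among classifiers can replace regularity of the calibration curve. Unlike that regularity, diversity is a property of unlabeled data. For outputs of finite precision, the relevant overlap is observed directly.

Some limitations remain. Coverage is an average over the collection or the seed, as it must be. The constants in Algorithm 1 come from Chebyshev's and Markov's inequalities and are conservative, and we have not evaluated the method numerically. We do not know the optimal rate for the $\ell_1$ ECE. The two sides of Theorem 3.6 also differ by a power of $\varepsilon$ and by a change of scale.

## A Proofs

Section A.1 contains two lemmas used for the upper bounds. Sections A.2–A.4 treat finite collections. Sections A.5–A.7 treat random classifiers.

### A.1 Moment Calculations

**Lemma A.1.** *Let $\beta=\|\Pi_fA\xi\|^2$. The estimator (4) has mean $\theta(f)-\beta$. Its standard deviation is at most*
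$$\frac2{\sqrt n}\Big(\sqrt{\theta(f)}+\|A\|\sqrt\beta\Big)+\frac2n\,(1+\|A\|)\,\|\Pi_f(I-A)\|_{\rm HS}.$$

*Proof.* The mean follows from (1) and $\mathbb E[W\mid X]=\xi(X)$. Hoeffding's decomposition writes $\hat\theta-\mathbb E\hat\theta$ as a linear term plus an uncorrelated degenerate term. The linear term is the centered average of $2W^\top(G\xi+d)(X)$. Since $|W|\le1$,
$$\operatorname{Var}\hat\theta\le\frac4n\|G\xi+d\|^2+\frac2{n(n-1)}\|G\|_{\rm HS}^2.$$
Now $G\xi+d=\Pi_f(\eta-f)-A^*\Pi_fA\xi$ has norm at most $\sqrt{\theta(f)}+\|A\|\sqrt\beta$. Bound $\|G\|_{\rm HS}$ by the second form in (3), and use $2/(n(n-1))\le4/n^2$. ∎

**Lemma A.2.** *Let $P_1,\dots,P_M$ be orthogonal projections. Put $A_0=I$ and $A_t=(I-P_t)A_{t-1}$. For every $\xi$ and every $t<M$,*
$$\sum_{p=1}^M\|P_pA_{p-1}\xi\|^2\le\|\xi\|^2,\qquad \|P_{t+1}(I-A_t)\|_{\rm HS}^2\le\sum_{p\le t}\|P_pP_{t+1}\|_{\rm HS}^2.\tag{5}$$

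*Proof.* By Pythagoras, $\|P_pA_{p-1}\xi\|^2=\|A_{p-1}\xi\|^2-\|A_p\xi\|^2$. Summing over $p$ gives the first bound.

For any $h$ and $g$, we have $h-(I-P_p)g=P_ph+(I-P_p)(h-g)$, and the two terms are orthogonal. So $\|h-(I-P_p)g\|^2\le\|P_ph\|^2+\|h-g\|^2$. Applying this to each factor of $A_t^*=(I-P_1)\cdots(I-P_t)$ gives
$$\|h-A_t^*h\|^2\le\sum_{p\le t}\|P_ph\|^2.\tag{6}$$
Sum (6) over an orthonormal basis of the range of $P_{t+1}$, and take adjoints. ∎

### A.2 Proof of Theorem 3.1

Let $J$ be uniform on $[L]$ and independent of everything else, so that averages over $j$ become expectations. Given $t$, the list $(l_1,\dots,l_t,J)$ has the law of the first $t+1$ entries of a uniform random permutation. Apply Lemma A.2 to the first $M$ entries of that permutation, and average over $t$. With $\beta_j=\|\Pi_jA\xi\|^2$, this gives
$$\mathbb E\beta_J\le\frac1M,\qquad \|\Pi_j(I-A)\|_{\rm HS}^2\le v_j,\qquad \mathbb Ev_J=\frac{(M-1)\chi}2.\tag{7}$$

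*Error.* Since $\|A\|\le1$, Lemma A.1 bounds the standard deviation of $\hat\theta_j$, given the companions, by
$$s_j=2\sqrt{\theta_j/n}+2\sqrt{\beta_j/n}+4\sqrt{v_j}/n.$$
Put $\delta=(\chi/n^2)^{1/3}$. The choice of $M$ gives $1/M\le1/L+\delta$ and $\sqrt{(M-1)\chi}/n\le\delta$. Using $2\sqrt{\beta/n}\le\beta+1/n$ and Jensen's inequality,
$$\mathbb E|\hat\theta_J-\theta_J|\le\mathbb E(\beta_J+s_J)\le2\sqrt{\bar\theta/n}+\frac1n+\frac2L+(2+2\sqrt2)\,\delta\le5\varepsilon_n.$$

*Coverage.* By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$|\hat\theta_j-\theta_j+\beta_j|\le\lambda s_j\le w_j(\theta_j)+\beta_j.$$
The second step uses $2\lambda\sqrt{\beta_j/n}\le\beta_j+\lambda^2/n$. On this event,
$$-w_j(\theta_j)\le\theta_j-\hat\theta_j\le w_j(\theta_j)+2\beta_j.$$
By (7) and Markov's inequality, $P(2\beta_J>4/(\alpha M))\le\alpha/2$. Hence $P(\theta_J\in\mathcal C_J)\ge1-\alpha$.

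*Length.* Let $\vartheta\in\mathcal C_j$ and $x=|\vartheta-\hat\theta_j|$. We have $\vartheta\le(\hat\theta_j)_++x$ and $2\lambda\sqrt{x/n}\le x/2+2\lambda^2/n$. The definition of $\mathcal C_j$ then gives
$$x\le4\lambda\sqrt{(\hat\theta_j)_+/n}+\frac{6\lambda^2+8\lambda\sqrt{v_j}}n+\frac8{\alpha M}.$$
Take expectations, using (7), $\mathbb E(\hat\theta_J)_+\le\bar\theta+5\varepsilon_n$ and $\sqrt{\varepsilon_n/n}\le\varepsilon_n$.

*Exchangeable runs.* Apply these bounds conditionally on the classifiers. The algorithm commutes with relabeling the classifiers. So the unconditional coverage and expected length are the same for every $j$. ∎

### A.3 Proofs of Corollary 3.2 and Proposition 3.3

*Corollary 3.2.* Give each unlabeled input its unobserved label, so that the pool is an i.i.d. sample of $N$ pairs. Imagine drawing $n$ indices independently and uniformly from $[N]$. Renumber the pool so that the distinct indices drawn become $1,2,\dots$ in order of appearance. The renumbered pool is still i.i.d., and it is independent of the pattern of repetitions. The output of the algorithm is unchanged. So this experiment has the same law as the procedure in the corollary.

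Conditionally on the labeled pool, Theorem 3.1 applies on the input space $[N]$ with deterministic labels. It gives intervals for the errors $\theta_j^{\rm pool}$ of the empirical distribution.

Fix $j$, and define $\zeta$ and $\psi$ for $f_j$ as in Section 3.3. Let $N_z$ be the number of pool points with prediction $z$, and let $\bar U_z$ be their mean of $U$. Then
$$\theta_j^{\rm pool}=\sum_z\frac{N_z}N|\bar U_z|^2=\frac1N\sum_{i\le N}\psi^{(i)}+\sum_z\frac{N_z}N|\bar U_z-\zeta(z)|^2.$$
Since $\mathbb E[|U-\zeta|^2\mid Z]\le1$, the last sum has mean at most $B/N$. Also $\mathbb E\psi=\theta_j$ and $\operatorname{Var}\psi\le\mathbb E|\zeta|^4+4\mathbb E|\zeta|^2\le12$. Therefore
$$\mathbb E|\theta_j^{\rm pool}-\theta_j|\le4/\sqrt N+B/N.$$
Markov's inequality gives the coverage, and Theorem 3.1 gives the length. By (2), each overlap is a continuous function of finitely many cell probabilities. So $\hat\chi\to\chi$ by the strong law of large numbers. ∎

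*Proposition 3.3.* We may assume $\chi<\infty$. Choose $A$ as in Algorithm 1, but with $M=\min\{L,\lceil\sqrt{n/\chi}\,\rceil\}$. Let $\Gamma$ be the kernel of $\Pi_j(I-A)$, and put
$$\hat h_j=d+\frac1n\sum_i\Gamma(\cdot,X^{(i)})W^{(i)}.$$
Given the companions, its mean is $h_j-\Pi_jA\xi$, and its integrated variance is at most $v_j/n$. By (7), the average mean squared error is at most
$$\frac1M+\frac{(M-1)\chi}{2n}\le\frac1L+2\sqrt{\frac\chi n}.$$
The last claim follows from the triangle inequality and $\|\cdot\|_{L^p}\le\|\cdot\|_{L^2}$. ∎

### A.4 Proof of Theorem 3.4

The upper bound follows from Theorem 3.1 and $\theta_j\le2$. For the lower bound, labels lie in the first two classes, and all predictions have the form $(z,1-z,0,\dots,0)$ with $z>1/2$.

*The term $n^{-1/2}$.* Let every classifier predict $z=3/4$, so that $\chi=1$. Compare $\eta_1\equiv1/2$ with $\eta_1\equiv1/2-1/(4\sqrt n)$. The two values of $\theta$ differ by at least $1/(8\sqrt n)$. The chi-square divergence of the samples is at most $e^{1/4}-1$, so their total variation distance is below $1/2$. Le Cam's two-point bound gives $\mathcal R\ge c/\sqrt n$.

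*The other two terms.* Put
$$M=\min\{L,\lceil(2n^2/\chi_0)^{1/3}\rceil\},\qquad Q=\lceil n^2/M^2\rceil.$$
Let $X$ be uniform on $[M]\times[Q]$, and call $\{p\}\times[Q]$ block $p$. Assign the classifiers to blocks cyclically. Fix distinct $z_0,\dots,z_Q\in(1/2,5/8)$. A classifier assigned to block $p$ predicts $z_i$ at $(p,i)$, and predicts $z_0$ outside that block.

Two classifiers with the same block have overlap at most $Q+1$. Now take $f$ and $f'$ with different blocks. The elements of $\mathcal H_f$ that are supported on the block of $f$ and have mean zero are orthogonal to $\mathcal H_{f'}$. They have codimension at most two in $\mathcal H_f$, so $\chi(f,f')\le2$.

If $M=L$, it follows that $\chi\le2$. Otherwise, each classifier shares its block with at most $(L-1)/M$ others. Then
$$\chi\le2+\frac{Q+1}M\le4+\frac{n^2}{M^3}\le4+\frac{\chi_0}2\le\chi_0.$$

Toss a fair coin independently for each block. On tails, set $\eta_1=1/2$ on the block. On heads, give each of its points an independent uniform value $\eta_1\in\{0,1\}$.

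Fix a classifier, and condition on $\eta$ outside its block. The block contributes at most $1/(64M)$ to $\theta$ on tails, and at least $9/(64M)$ on heads. The remaining contribution is fixed. The laws of the test set under heads and tails agree unless some point of the block is sampled twice. That event has probability at most $\binom n2/(M^2Q)\le1/2$.

Hence every estimator has Bayes error at least $\frac12\cdot\frac12\cdot\frac1{8M}$ for this classifier. The prior is the same for all classifiers, so $\mathcal R\ge1/(32M)$. Finally, $1/M\ge1/L$ and $1/M\ge c\min\{1,(\chi_0/n^2)^{1/3}\}$. ∎

### A.5 Proof of Theorem 3.6

We use Fan's minimax theorem [10] in the following form. Let $\Phi$ be defined on a product of two convex sets and be affine in each variable. If the first set is compact and $\Phi$ is continuous in the first variable, then the maximum over the first set and the infimum over the second can be interchanged.

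**Lemma A.3.** *Let $\delta\in(0,1]$, and suppose $\mathsf D=\mathsf D(\delta)<\infty$. There is an operator $A$, not depending on $\eta$, such that $I-A$ is compact and*
$$\|A\|^2\le2/\delta,\qquad\sup_\eta\langle A\xi,\bar\Pi A\xi\rangle\le4\delta,\qquad\mathbb E\|\Pi_f(I-A)\|_{\rm HS}^2\le2\mathsf D.$$

*Proof.* Every admissible $\Sigma$ satisfies $\operatorname{tr}(\bar\Pi\Sigma)\le\delta+\mathsf D\|\Sigma\|$. Indeed, if the trace is at least $\delta$, then $\mathsf D\|\Sigma\|\ge1\ge\operatorname{tr}(\bar\Pi\Sigma)$.

Now let $\Sigma=\sum_ih_i\otimes h_i$ be any positive finite-rank operator on $\mathcal H^0$. Put $q=\sum_i|h_i|^2$, which depends linearly on $\Sigma$. The functions $h_i'=h_i/\max(1,\sqrt q)$ define an admissible $\Sigma'$. It is obtained by multiplying $\Sigma$ on both sides by a contraction, so $\|\Sigma'\|\le\|\Sigma\|$. Moreover,
$$\sum_i\|h_i-h_i'\|^2=\int(\sqrt q-1)_+^2\,d\mu\le\int(q-1)_+\,d\mu.$$
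Since $0\preceq\bar\Pi\preceq I$, it follows that
$$\operatorname{tr}(\bar\Pi\Sigma)\le2\delta+2\mathsf D\|\Sigma\|+2\int(q-1)_+\,d\mu.\tag{8}$$

Consider pairs $(R,\omega)$, where $R\succeq0$ acts on $\mathcal H^0$ with $\operatorname{tr}R\le\mathsf D$, and $\omega$ is a function with values in $[0,1]$. These pairs form a convex set. It is compact in the weak-$*$ topologies of the trace class and of $L^\infty(\mu)$. Define
$$\Phi(R,\omega;\Sigma)=2\delta+2\operatorname{tr}(R\Sigma)+2\int\omega\,(q-1)\,d\mu-\operatorname{tr}(\bar\Pi\Sigma).$$
Inequality (8) says that $\max_{R,\omega}\Phi\ge0$ for every $\Sigma$. By Fan's theorem, a single pair $(R,\omega)$ has $\Phi\ge0$ for all $\Sigma$. Taking $\Sigma=0$ gives $\int\omega\,d\mu\le\delta$. Let $\Lambda$ be multiplication by $\omega+\delta$. Taking $\Sigma=t\,h\otimes h$ and letting $t\to\infty$ gives
$$\langle h,\bar\Pi h\rangle\le2\langle h,(R+\Lambda)h\rangle\qquad\text{for all }h\in\mathcal H^0.\tag{9}$$

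Extend $R$ by zero to $\mathcal H$, and set $A=(R+\Lambda)^{-1}\Lambda$. Then $A$ preserves $\mathcal H^0$. Also $I-A=(R+\Lambda)^{-1}R$ is compact, with range in $\mathcal H^0$. Since $(R+\Lambda)^{-1}\preceq\Lambda^{-1}$,
$$\delta\|Ah\|^2\le\langle Ah,(R+\Lambda)Ah\rangle\le\langle h,\Lambda h\rangle\le2\|h\|^2.$$
This proves the first bound. For $h=\xi\in\mathcal H^0$, we have $\langle\xi,\Lambda\xi\rangle\le2\delta$ because $|\xi|\le1$. Together with (9), this proves the second bound. Finally, (9) and $R^{1/2}(R+\Lambda)^{-1}R^{1/2}\preceq I$ give
$$\mathbb E\|\Pi_f(I-A)\|_{\rm HS}^2=\operatorname{tr}\big((I-A)^*\bar\Pi(I-A)\big)\le2\operatorname{tr}\big(R(R+\Lambda)^{-1}R\big)\le2\mathsf D.\qquad∎$$

*Upper bound.* Use (4) with the operator of Lemma A.3 for $\delta=\varepsilon/8$. By Lemma A.1 and Jensen's inequality,
$$\mathbb E|\hat\theta-\theta(f)|\le\frac\varepsilon2+\frac{2(\sqrt2+\sqrt8)}{\sqrt n}+\frac2n\big(1+\sqrt{2/\delta}\big)\sqrt{2\mathsf D(\delta)}.$$
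This is at most $\varepsilon$ for the stated $n$.

*Lower bound.* Suppose that some estimator has risk at most $\varepsilon$ with $n$ labels. Let $\Sigma=\sum_ih_i\otimes h_i$ be admissible, with $\operatorname{tr}(\bar\Pi\Sigma)\ge33K^2\varepsilon$. It suffices to show that $n^2\|\Sigma\|>\varepsilon$. Assume the contrary.

Let $g=(g_i)$ be a standard Gaussian vector, and put $H=\sum_ig_ih_i$. For $y\in[K]$, let $q_y(x)\le1$ be the variance of the coordinate $H_y(x)$. Define
$$\phi_y=e^{(q_y-1)/2}\sin H_y,\qquad\xi_y=\frac1{2K}\Big(\phi_y-\frac1K\sum_{y'}\phi_{y'}\Big).$$
Then $|\xi_y|\le1/K$ and $\sum_y\xi_y=0$. So $\eta=u+\xi$ is a random label law, and $\xi$ is odd in $g$.

Gaussian integration by parts gives $\mathbb E[g_i\phi]=e^{-1/2}h_i$. Since $h_i\in\mathcal H^0$, we get $\mathbb E[g_i\xi]=h_i/(2K\sqrt e)$. Bessel's inequality for the orthonormal variables $g_i$ now yields
$$\mathbb E\langle\xi,\bar\Pi\xi\rangle\ge\sum_i\big\|\bar\Pi^{1/2}\mathbb E[g_i\xi]\big\|^2=\frac{\operatorname{tr}(\bar\Pi\Sigma)}{4eK^2}>3\varepsilon.\tag{10}$$

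Let $P_0$ be the joint law of $f$ and the test set when $\eta=u$. Let $P_1$ be the corresponding mixture under this prior. With $\xi'$ an independent copy of $\xi$,
$$\mathbb E_0\Big(\frac{dP_1}{dP_0}\Big)^2=\mathbb E\big(1+K\langle\xi,\xi'\rangle\big)^n\le\mathbb E\exp\big(nK\langle\xi,\xi'\rangle\big).$$
Given $\xi'$, the variable $K\langle\xi,\xi'\rangle=\frac12\langle\phi,\xi'\rangle$ is a centered function of $g$ with Lipschitz constant at most $\frac12\|\Sigma\|^{1/2}$. A centered $b$-Lipschitz function $S$ of a standard Gaussian vector satisfies $\mathbb Ee^{tS}\le e^{t^2b^2/2}$ [4, Theorem 5.5]. Hence
$$\operatorname{Var}_0(dP_1/dP_0)\le e^{n^2\|\Sigma\|/8}-1\le\varepsilon/4.$$

Clip the estimator to $[0,2]$, and put $V=\hat\theta-\|d\|^2$. Under $P_0$ the target is $\|d\|^2$, so $\mathbb E_0|V|\le\varepsilon$ and $\mathbb E_0V^2\le2\varepsilon$. By Cauchy–Schwarz,
$$\mathbb E_1V\le\varepsilon+\sqrt{2\varepsilon\cdot\varepsilon/4}<2\varepsilon.$$
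On the other hand, (1), $\mathbb E\xi=0$ and (10) give $\mathbb E_1V\ge\mathbb E\langle\xi,\bar\Pi\xi\rangle-\varepsilon>2\varepsilon$. This is a contradiction. ∎

### A.6 Proofs of Theorems 3.8 and 3.9

*An expansion.* Fix $f$. Let $\zeta_m$ be the conditional mean of $U$ given the bin of $Z$, and put $\psi_m=|\zeta_m|^2+2\zeta_m^\top(U-\zeta_m)$. A bin with index set $\mathcal I$ and $|\mathcal I|\ge2$ contributes to $nT_{m,n}$ the amount
$$\sum_{i\in\mathcal I}\psi_m^{(i)}+\frac1{|\mathcal I|-1}\sum_{i\ne i'\in\mathcal I}(U^{(i)}-\zeta_m)^\top(U^{(i')}-\zeta_m).$$
Given the bin memberships, the second terms are independent and centered, with variances at most $C$. Let $n_1\le\ell_m$ be the number of bins with exactly one point. Since $|\psi_m|\le C$,
$$\mathbb E\Big|T_{m,n}-\frac1n\sum_i\psi_m^{(i)}\Big|\le\frac{C(\sqrt{\ell_m}+\mathbb En_1)}n.\tag{11}$$

We have $\Delta_{f,m}u=0$ and $\|\Delta_{f,m}f\|\le1/m$. Pythagoras therefore gives
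$$0\le\theta(f)-\mathbb E[\psi_m\mid f]=\|\Delta_{f,m}(\eta-f)\|^2\le2\|\Delta_{f,m}\xi\|^2+2m^{-2}.\tag{12}$$
Put $\bar\Delta_m=\mathbb E\Delta_{f,m}$ and $\gamma_m=\sup_\eta\langle\xi,\bar\Delta_m\xi\rangle$. Combining (11) and (12),
$$\sup_\eta\mathbb E|T_{m,n}-\theta(f)|\le C\big(n^{-1/2}+\ell_m/n+m^{-2}+\gamma_m\big).$$
So statement (c) follows once $\gamma_m\to0$.

*Theorem 3.8.* Theorem 3.6 shows that (a) and (b) are equivalent, and (c) clearly implies (a).

Assume (b). Continuous coefficients are dense, so $\Delta_{f,m}\to0$ strongly for each $f$. By dominated convergence, $\bar\Delta_m^{1/2}\to0$ strongly. Take $A$ from Lemma A.3, and write $\xi=A\xi+(I-A)\xi$. Since $\bar\Delta_m\preceq\bar\Pi$,
$$\gamma_m\le8\delta+2\|\bar\Delta_m^{1/2}(I-A)\|^2.$$
The last term tends to zero because $I-A$ is compact. As $\delta$ is arbitrary, $\gamma_m\to0$.

Now assume Condition 3.7. Let $\rho_{ab}^{(m)}$ be obtained by averaging $\rho_{ab}$ over products of bins, under $\nu\otimes\nu'$. The coefficient of $\Delta_{f,m}\xi$ is bounded by two and has mean zero on every bin. So (2) gives
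$$\langle\xi,\bar\Delta_m\xi\rangle^2\le\|\bar\Delta_m\xi\|^2=\mathbb E\langle\Delta_{f,m}\xi,\Delta_{f',m}\xi\rangle\le4\,\mathbb E\sum_{a,b}\big\|\rho_{ab}-\rho^{(m)}_{ab}\big\|_{L^1(\nu\otimes\nu')}.$$
The last sum does not depend on $\eta$ and is at most $2k$. It tends to zero because continuous functions are dense in $L^1$. Dominated convergence gives $\gamma_m\to0$. ∎

*Theorem 3.9.* By Tonelli's theorem, $\operatorname{tr}\bar\Delta_m^2=\mathbb E\operatorname{tr}(\Delta_{f',m}\Delta_{f,m}\Delta_{f',m})=\kappa_m^2$. Hence $\gamma_m\le\|\bar\Delta_m\|\le\kappa_m$. Also $|\psi_m-\psi|\le C|\zeta_m-\zeta|$, which tends to zero in $L^2$. So (11) and (12) yield
$$\sqrt n\,\big(T_{m,n}-\theta(f)\big)=\frac1{\sqrt n}\sum_i\big(\psi^{(i)}-\theta(f)\big)+o_P(1).$$

Let $\hat\zeta^{(i)}$ be the empirical mean of $U$ in the bin of point $i$. Conditioning on the bin memberships gives
$$\mathbb E\,\frac1n\sum_i\big|\hat\zeta^{(i)}-\zeta_m^{(i)}\big|^2\le\frac{2\ell_m}n\to0.$$
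It follows that $\hat\sigma_1^2-\sigma_1^2\to0$ in probability. Given $f$, the variables $\psi^{(i)}$ are bounded and i.i.d., with mean $\theta(f)$ and variance $\sigma_1^2$. The central limit theorem given $f$, dominated convergence and Slutsky's lemma finish the proof. ∎

### A.7 Proof of Corollary 3.10

Write $g_a=F_{(1)}-F_{(a)}$ for $a=2,\dots,K$.

Let $k=1$ and $K\ge3$. Then $1/Z=1+\sum_{a\ge2}e^{-\tau g_a}$. For two independent temperatures, the Jacobian determinant of $(1/Z,1/Z')$ with respect to $(g_2,g_3)$ is
$$\tau\tau'\big(e^{-\tau g_2-\tau'g_3}-e^{-\tau g_3-\tau'g_2}\big).$$
It vanishes only if $\tau=\tau'$ or $g_2=g_3$, and both events have probability zero. So $(Z,Z')$ has a Lebesgue density for almost every $(\tau,\tau')$. A law with a Lebesgue density is absolutely continuous with respect to the product of its marginals. Thus Condition 3.7 holds.

If $K=2$ or $k\ge2$, then $g_2$ is a function of $Z$ for every $\tau$. Since $g_2$ is nonatomic, there are infinitely many orthogonal $\{-1,1\}$-valued functions $\phi_i(g_2)$. The functions
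$$\xi_i=\phi_i(g_2)\,(e_{r_1}-e_{r_2})/\sqrt2,$$
where $r_2$ is the second-ranked class, do not depend on $\tau$. They are orthogonal elements of $\mathcal H^0$ with $|\xi_i|=1$ and $\|\Pi_f\xi_i\|^2\ge1/2$. Hence $\mathsf D(1/2)=\infty$, and (b) fails.

For a deterministic classifier with nonatomic $Z$, the same construction with $\phi_i(Z)$ in place of $\phi_i(g_2)$ gives $\mathsf D(1/2)=\infty$. ∎
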